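# On the Direction of ROC Asymmetry in Location-Scale Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymmetric ROC curve is usually taken to show that one population is more dispersed than the other. We examine this reading for the likelihood ratio ROC curve of two members of a location-scale family on $\mathbb R^n$. Suppose the standard density $f$ is spherical, and $f^{-1/n}$ has a smooth convex profile with strictly monotone second derivative. We prove that the order of the two scales, the type of asymmetry and the order of the two Kullback-Leibler divergences then determine one another, whatever the locations. The direction can reverse. For Student's $t$ with $\nu$ degrees of freedom, a wider signal skews the curve one way if $\nu>n$, the other way if $\nu<n$, and not at all if $\nu=n$. Among all densities with convex upper level sets, only the elliptical $t$ with $\nu=n$ makes every curve symmetric. On the line, for positive continuous densities with monotone tails and finite entropy, equality of the two divergences for all pairs already forces the Cauchy family. In every dimension $n\ge2$, each non-Euclidean norm gives a family in which the divergences always agree but some curves are asymmetric.

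**Key words and phrases:** Asymmetry, Cauchy distribution, Kullback-Leibler divergence, location-scale family, *ROC*, Student's $t$.

**1. Introduction.** A receiver operating characteristic (ROC) curve plots the true positive proportion (TPP) of a test against one minus its true negative proportion (TNP). Let signal and noise have densities $f_1$ and $f_2$ on $\mathbb R^n$. Throughout, the ROC curve is the concave curve of the likelihood ratio $L=f_1/f_2$,
$$R(t)=\max\Big\{\int\phi f_1:\ 0\le\phi\le1,\ \int\phi f_2\le t\Big\},\qquad 0\le t\le1.$$
Exchanging $f_1$ and $f_2$ gives a curve $\bar R$. Replacing $\phi$ by $1-\phi$ shows that $\bar R$ is the mirror image of $R$ in the negative diagonal $x+y=1$. The curve is *symmetric* if $R=\bar R$. The Kullback-Leibler divergence (KLD) is $I(f_1|f_2)=\int f_1\ln(f_1/f_2)$.

Bhattacharya and Hughes [2] defined two types of asymmetry, TPP and TNP. Under two side conditions on the curve, their theorem gives $I(f_1|f_2)\ge I(f_2|f_1)$ for the first type and the opposite order for the second. Their motive was that the shape of the curve carries information about the two populations. Two questions remain. What does the direction of the asymmetry say about the populations? And when can one go back from the KLDs to the shape, a step that fails for arbitrary pairs?

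We study both questions in location-scale models. Given a density $f$ on $\mathbb R^n$ and $X\sim f$, the *family of $f$* consists of the densities $f_{a,\sigma}$ of $a+\sigma X$, with $a\in\mathbb R^n$ and $\sigma>0$. The results are as follows.

* Theorem 3 treats $f(x)=H(|x|)^{-n}$ with $H$ smooth and convex and $H''$ strictly monotone. The scales, the shape and the KLDs determine one another. A wider signal gives TPP-asymmetry if $H''$ increases and TNP-asymmetry if $H''$ decreases.
* Theorem 5 identifies the families in which every curve is symmetric. If $f$ has convex upper level sets, or tails that are comparable in all directions, then $f$ must be an elliptical $t$ density with $n$ degrees of freedom. No smoothness or symmetry is assumed.
* Theorems 6 and 7 ask whether equality of the KLDs throughout a family forces all its curves to be symmetric. It does on the line, for positive continuous $f$ with monotone tails and finite entropy. It does not in any higher dimension.

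We write $\mathbb E$ for expectation and $\overset d=$ for equality in law. The notation $u\asymp v$ means that $u/v$ lies between two positive constants. The letter $C$ denotes constants that may change from line to line.

**2. Examples and motivation.** In each row of Table 1 the signal and the noise have the same centre, and the signal is $e$ times as wide. Yet all three shapes occur. In the last three rows the squared radius is sufficient and has a Lomax law, so these rows reproduce the Lomax example of [2, Table 1]. Theorem 3 explains the pattern and shows that it persists for all centres and all scale ratios above one.

Table 1: KLDs (in nits) and ROC types for $f_1=f_{0,e}$ and $f_2=f_{0,1}$

| family | $n$ | $I(f_1\vert f_2)$ | $I(f_2\vert f_1)$ | ROC type |
|---|---|---|---|---|
| normal | 1 | 2.195 | 0.568 | TPP-asymmetric |
| $t$, $\nu=1$ | 1 | 0.240 | 0.240 | symmetric |
| $t$, $\nu=4$ | 2 | 1.056 | 0.823 | TPP-asymmetric |
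| $t$, $\nu=2$ | 2 | 0.626 | 0.626 | symmetric |
| $t$, $\nu=1$ | 2 | 0.347 | 0.417 | TNP-asymmetric |

Attributing asymmetry to unequal spread is traditional; see Green and Swets [13] and Marzban [16]. Hughes and Bhattacharya [14] related the shape to the KLDs in the binormal and bigamma models. A convexity theorem of Chen [7] orders the KLDs when the noise is normal and $\ln L$ is convex, but it needs a normal population.

For the univariate Cauchy family, Chyzak and Nielsen [8] found that the two KLDs agree. Nielsen and Okamura [17] extended this to all $f$-divergences, which amounts to symmetry of $R$, and showed that it fails for the multivariate Cauchy law with unequal scale matrices. Their Remark 4 asks whether the Cauchy family is the only such family on the line. That is the case $n=1$ of Theorem 5. The main content of the theorem is the case $n\ge2$, where the elliptical shape has to be derived. The law that emerges is the conformal Cauchy law of Letac [15], whose family inherits symmetry from Möbius invariance.

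**3. Main results.** For $\lambda>0$ put
$$D_\lambda(f_1|f_2)=\int(f_1-\lambda f_2)_+,\qquad \Delta(\lambda)=D_\lambda(f_1|f_2)-D_\lambda(f_2|f_1).$$
Directly from the definitions,
$$D_\lambda(f_1|f_2)=\max_t\,[R(t)-\lambda t]=1-\int\min(f_1,\lambda f_2)=1-\lambda+\lambda D_{1/\lambda}(f_2|f_1).\tag{1}$$
In particular, $\Delta(\lambda)=-\lambda\Delta(1/\lambda)$.

**Definition 1.** Let $f_1,f_2$ have common support, so that $R$ is an increasing bijection of $[0,1]$. Let $t^*$ solve $t^*+R(t^*)=1$. The curve $R$ is *TPP-asymmetric* if $R\ne\bar R$ and $R\ge\bar R$ on $[0,t^*]$. It is *strictly* so if $R>\bar R$ on $(0,t^*)$. It is (strictly) *TNP-asymmetric* if $\bar R$ is (strictly) TPP-asymmetric. $\square$

The strict version is the one used in [2]. The first lemma is a preliminary, and part (c) is the theorem of [2] without its side conditions. Part (b) is close to the correspondence between crossings of ROC curves and of Murphy curves in [11].

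**Lemma 1.** (a) For any two densities, the following are equivalent: $R$ is symmetric; $\Delta=0$ on $(1,\infty)$; the law of $f_1/f_2$ under $f_2$ equals the law of $f_2/f_1$ under $f_1$.

Now assume common support.

(b) $R\ge\bar R$ on $[0,t^*]$ if and only if $\Delta\ge0$ on $(1,\infty)$.

(c) If $R$ is TPP-asymmetric, then $I(f_1|f_2)\ge I(f_2|f_1)$, with strict inequality when $I(f_2|f_1)<\infty$.

(d) Suppose $L$ has no atoms, and $\Delta(\lambda)>0$ for every $\lambda>1$ with $D_\lambda(f_2|f_1)>0$. Then $R$ is strictly TPP-asymmetric.

**Proof.** (a) By (1) and concave duality, $R$ and $\lambda\mapsto D_\lambda(f_1|f_2)$ determine each other. The latter equals $1-\mathbb E_{f_2}\min(L,\lambda)$, which determines the law of $L$ under $f_2$ and is determined by it.

(b) Suppose $\Delta\ge0$ on $(1,\infty)$, so that $\Delta\le0$ on $(0,1]$. Take a component of $\{\bar R>R\}$, and let $\lambda$ be the slope of the common chord over it. The maximum of $R(t)-\lambda t$ is attained inside the component. Hence $\Delta(\lambda)<0$, and so $\lambda<1$. Likewise, the chord over a component of $\{R>\bar R\}$ has slope greater than 1. By concavity, $\{R>\bar R\}$ lies entirely to the left of $\{\bar R>R\}$. If $\bar R>R$ at a point below $t^*$, reflection would give $R>\bar R$ at a point above $t^*$, a contradiction.

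Conversely, suppose $R\ge\bar R$ on $[0,t^*]$. Let $\lambda>1$ and let $t$ maximize $\bar R(t)-\lambda t$. If $t\le t^*$, then $\Delta(\lambda)\ge0$ at once. If $t>t^*$, the point $(1-\bar R(t),1-t)$ lies on $R$, and (1) gives $\Delta(\lambda)\ge(\lambda-1)(t+\bar R(t)-1)\ge0$.

(c) Integrating first in $\lambda$ verifies the known formula (see [18])
$$I(f_1|f_2)=\int_1^\infty\big[\lambda^{-1}D_\lambda(f_1|f_2)+\lambda^{-2}D_\lambda(f_2|f_1)\big]\,d\lambda.$$
Hence $I(f_1|f_2)=I(f_2|f_1)+\int_1^\infty(\lambda-1)\lambda^{-2}\Delta(\lambda)\,d\lambda$. By (a) and (b), the continuous function $\Delta$ is nonnegative and not identically zero on $(1,\infty)$.

(d) Both curves are strictly concave, and $R\ge\bar R$ on $[0,t^*]$ by (b). Suppose $R(t)=\bar R(t)$ with $0<t<t^*$. A supporting line of $R$ at $t$, of slope $\lambda$, also supports $\bar R$. So $\Delta(\lambda)=\Delta(1/\lambda)=0$. Strict concavity gives $D_\lambda(f_2|f_1)>0$ and $D_\lambda(f_1|f_2)>1-\lambda$, and the latter means $D_{1/\lambda}(f_2|f_1)>0$. The hypothesis therefore forces $\lambda=1$. But then $R(s)-s$ is maximal both at $s=t$ and at $s=1-\bar R(t)>t$, which contradicts strict concavity. $\square$

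The next lemma measures skewness by the midpoints of level intervals, in the spirit of Critchley and Jones [9].

**Lemma 2.** Let $g:\mathbb R\to(0,\infty)$ be continuous and integrable, first strictly increasing and then strictly decreasing. For $0<y<\max g$, let $m(y)$ be the midpoint of the interval $\{g>y\}$. For $\delta>0$ and $\lambda>1$ put
$$\Delta_g=\int\min\{\lambda g(t-\delta),g(t)\}\,dt-\int\min\{g(t-\delta),\lambda g(t)\}\,dt.$$

(i) If $m$ is strictly increasing, then $\Delta_g\ge0$, strictly if $g(t)>\lambda g(t-\delta)$ for some $t$.

(ii) If $m$ is strictly decreasing, then $\Delta_g\le0$, strictly if $g(t-\delta)>\lambda g(t)$ for some $t$.

(iii) If $m$ is constant, then $\Delta_g=0$.

**Proof.** Write each integral as the integral, over $0<y<\max g$, of the length of the set where the integrand exceeds $y$. In both cases this set is the intersection of two intervals, of lengths $\ell=|\{g>y\}|$ and $\ell'=|\{g>y/\lambda\}|>\ell$. Put $\eta=m(y)-m(y/\lambda)$. The distance between the two centres is $|\delta-\eta|$ for the first integral and $|\delta+\eta|$ for the second. At distance $d$, the overlap has length
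$$\min\{\ell,\ ((\ell+\ell')/2-d)_+\}.$$
This is nonincreasing in $d$, and strictly decreasing wherever its value lies in $(0,\ell)$. The weak inequalities and (iii) follow.

In case (i), suppose $g(t)>\lambda g(t-\delta)$. For $y$ between these two numbers, the first overlap is less than $\ell$. For small $y$ it is positive. By continuity it lies in $(0,\ell)$ on an open set of levels, and at those levels it strictly exceeds the second overlap. Case (ii) follows by the substitution $t\mapsto\delta-t$. $\square$

**Theorem 3.** Let $f(x)=H(|x|)^{-n}$ be a density on $\mathbb R^n$, where $H\in C^1[0,\infty)\cap C^2(0,\infty)$, $H(0)>0$, $H'(0)=0$ and $H''>0$. Let $f_j=f_{a_j,\sigma_j}$ for $j=1,2$, with arbitrary locations $a_1,a_2$.

(i) If $H''$ is strictly increasing, then
$$\begin{aligned}
\sigma_1>\sigma_2&\iff R\text{ is TPP-asymmetric}&&\iff I(f_1|f_2)>I(f_2|f_1),\\
\sigma_1=\sigma_2&\iff R\text{ is symmetric}&&\iff I(f_1|f_2)=I(f_2|f_1),\\
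\sigma_1<\sigma_2&\iff R\text{ is TNP-asymmetric}&&\iff I(f_1|f_2)<I(f_2|f_1).
\end{aligned}$$

(ii) If $H''$ is strictly decreasing, the same holds with the inequalities between $\sigma_1$ and $\sigma_2$ reversed.

(iii) If $H''$ is constant, then $R$ is always symmetric.

The asymmetries are strict whenever $L$ has no atoms, and in particular when $f$ is real analytic.

**Proof.** If $\sigma_1=\sigma_2$, the map $x\mapsto a_1+a_2-x$ exchanges the two densities, so $R$ is symmetric and the KLDs agree. In each column the three alternatives exclude one another. It is therefore enough to determine the shape and the order of the KLDs when $f_2=f$ and $f_1=f_{a,\sigma}$ with $\sigma>1$.

*Step 1: reduction to rays.* The map $x\mapsto a+\sigma x$ is a dilation about $z=a/(1-\sigma)$. Use coordinates $x=z+e^t\omega$ with $|\omega|=1$, and put
$$k(r)=H(|z+r\omega|),\qquad g_\omega(t)=\big(e^t/k(e^t)\big)^n,\qquad\delta=\ln\sigma.$$
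With respect to $dt\,d\omega$, the noise has density $g_\omega(t)$ and the signal has density $g_\omega(t-\delta)$. By (1),
$$\Delta(\lambda)=\int\Delta_{g_\omega}\,d\omega.\tag{2}$$

*Step 2: the second derivative along a line.* Write $|z+r\omega|=\varrho=\sqrt{b^2+(r-r_0)^2}$ and $\theta=(r-r_0)^2/\varrho^2$. For $r\neq r_0$,
$$k''(r)=\theta H''(\varrho)+(1-\theta)H'(\varrho)/\varrho>0.$$
Here $H'(\varrho)/\varrho$ is the mean of $H''$ over $(0,\varrho)$, and $\theta$ is nondecreasing in $|r-r_0|$. In case (i), both $H''(\varrho)$ and $H'(\varrho)/\varrho$ increase with $\varrho$, and the first is the larger. So $k''$ is a strictly increasing function of $|r-r_0|$. In the same way it is strictly decreasing in case (ii), and it is constant in case (iii).

*Step 3: the midpoints.* The function $rk'(r)-k(r)$ is strictly increasing and negative at $r=0$. Also, $g_\omega$ is integrable for almost every $\omega$. For such $\omega$, the ratio $k(r)/r$ falls strictly from $\infty$ to a minimum and then rises strictly to $\infty$. Thus Lemma 2 applies to $g_\omega$.

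The interval $\{g_\omega>y\}$ is $(\ln r_1,\ln r_2)$, where $k(r_j)=cr_j$ and $c=y^{-1/n}$. Implicit differentiation gives
$$2\frac{dm}{dc}=\frac1{k'(r_2)-c}-\frac1{c-k'(r_1)},$$
and both denominators are positive. Since $c$ decreases with $y$, the derivative $dm/dy$ has the sign of $T=k'(r_1)+k'(r_2)-2c$. Now $c$ is the slope of the chord of $k$ over $[r_1,r_2]$. With $\bar r=(r_1+r_2)/2$, integration by parts yields
$$(r_2-r_1)T=2\int_0^{(r_2-r_1)/2}u\,[k''(\bar r+u)-k''(\bar r-u)]\,du.$$
As $k(r_2)>k(r_1)$, the point $r_2$ is farther from $r_0$ than $r_1$ is. Hence $\bar r>r_0$, and $\bar r+u$ is farther from $r_0$ than $\bar r-u$. By Step 2, $T$ is positive in case (i), negative in case (ii) and zero in case (iii).

*Step 4: conclusion.* In case (iii), Lemma 2 and (2) give $\Delta=0$.

In case (i) they give $\Delta(\lambda)\ge0$ for $\lambda>1$. If $D_\lambda(f_2|f_1)>0$, then $f_2>\lambda f_1$ on an open set, and so $\Delta(\lambda)>0$. This happens for $\lambda$ near 1, because $f_1\ne f_2$. Moreover $f_2/f_1$ is bounded, since $H$ increases and $|x-a|/\sigma\le|x|$ for large $|x|$. So $I(f_2|f_1)<\infty$, and Lemma 1 gives all the claims.

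Case (ii) is the same with $f_1$ and $f_2$ exchanged. Here $f_1/f_2$ is bounded, because concavity of $H'$ gives $H(sr)\le s^2H(r)$ for $s\ge1$. $\square$

An invertible linear map carries the family of one density onto the family of its image and preserves $R$. So Theorem 3 also covers elliptical populations with proportional scatter matrices.

We next ask which families give only symmetric curves. The following lemma assumes nothing about $f$.

**Lemma 4.** Suppose that every pair in the family of $f$ has a symmetric ROC curve. Then $f>0$ almost everywhere. Put $h=f^{-1/n}$ and $h_\sigma(x)=\sigma^2h(x/\sigma)$. As $\sigma\to0$, $h_\sigma$ converges locally in measure to an even function $N$ that is homogeneous of degree 2 and satisfies $0<N<\infty$ almost everywhere. For almost every $a$,
$$\frac{N(X-a)}{h(X)}\overset d=\frac{h(a)}{h(X)}.\tag{3}$$

**Proof.** Let $S=\{f>0\}$. Lemma 1(a) gives $P(X\in a+\sigma S)=P(a+\sigma X\in S)$. As $\sigma\to0$, the right side tends to $1_S(a)$ in $L^1_{\rm loc}$. The left side is equicontinuous in $a$, since translation is continuous in $L^1$. So $1_S$ agrees almost everywhere with a continuous function, which must be 1.

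Next apply Lemma 1(a) to $f_{0,\sigma}$ and $f_{b,\tau}$. After taking the power $-1/n$ and cancelling a constant, it reads
$$\frac{h_\sigma(b+\tau X)}{h(X)}\overset d=\frac{h_\tau(-b+\sigma X)}{h(X)}.\tag{4}$$
Choose $\theta_0>0$ so that $c_\theta=\mathbb E\,h(X)^{-i\theta}\ne0$ for $0\le\theta\le\theta_0$. Fix such a $\theta$, and put $w=fh^{-i\theta}\in L^1$ and $\chi_\sigma=h_\sigma^{i\theta}$. By (4),
$$\int\chi_\sigma(b+\tau x)w(x)\,dx=\int\chi_\tau(-b+\sigma x)w(x)\,dx.$$
Let $\sigma\to0$ along a sequence on which $\chi_\sigma$ has a weak-$*$ limit $\chi$ in $L^\infty$. The right side converges in $L^1_{\rm loc}(db)$, and we obtain
$$\int\chi(b+\tau x)w(x)\,dx=c_\theta\,\chi_\tau(-b)\quad\text{for almost every }b.$$
As $\tau\to0$, the left side tends to $c_\theta\chi(b)$ in $L^1_{\rm loc}$. Hence $\chi_\tau$ converges in $L^1_{\rm loc}$ to $\chi(-\,\cdot)$. Since $\chi$ is also a weak limit of the $\chi_\tau$, it is even.

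There is $c>0$ with $\int_0^{\theta_0}|e^{i\theta u}-e^{i\theta v}|\,d\theta\ge c\min(1,|u-v|)$ for all real $u,v$. Dominated convergence in $\theta$ now shows that $\ln h_\sigma$ is Cauchy locally in measure. Call its limit $\ln N$. Then $N^{i\theta}$ is even for each $\theta\le\theta_0$, so $N$ is even. The identity $h_\sigma(sx)=s^2h_{\sigma/s}(x)$ shows that $N$ has a version that is homogeneous of degree 2.

Finally, take $\tau=1$ and $b=-a$ in (4). As $\sigma\to0$, $h_\sigma(X-a)\to N(X-a)$ in probability. Also $\mathbb E|\arctan h(a+\sigma X)-\arctan h(a)|\to0$ in $L^1_{\rm loc}(da)$. So along a subsequence, $h(a+\sigma X)\to h(a)$ in probability for almost every $a$. This gives (3). $\square$

The next proof uses the classical continuation of homogeneous distributions [12] and two published classification theorems.

**(CL)** [6] If $u\in C^2(\mathbb R^2)$ satisfies $-\nabla^2u=e^u$ and $\int e^u<\infty$, then $e^{-u/2}=c_0+c_1|x-x_0|^2$ with $c_0,c_1>0$.

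**(CGS)** [4] If $n\ge3$ and $u\in C^2(\mathbb R^n)$ is positive with $-\nabla^2u=u^{(n+2)/(n-2)}$, then $u^{-2/(n-2)}=c_0+c_1|x-x_0|^2$ with $c_0,c_1>0$.

Here $\nabla^2$ is the Laplacian.

**Theorem 5.** Let $f$ be a density on $\mathbb R^n$ satisfying at least one of the following:

(A) the sets $\{f>c\}$ are convex;

(B) for some $C$, $f(x)\le Cf(y)$ whenever $|x|=|y|\ge C$;

(C) $n=1$.

Then every pair in the family of $f$ has a symmetric ROC curve if and only if
$$f(x)=\big(c+Q(x-x_0)\big)^{-n}\quad\text{almost everywhere},$$
for some $c>0$, some $x_0$ and some positive definite quadratic form $Q$.

**Proof.** Sufficiency is Theorem 3(iii) after an affine change of variables. For necessity, take $h$ and $N$ from Lemma 4. Fix a sequence $\sigma_j\to0$ along which $h_{\sigma_j}\to N$ almost everywhere.

*Step 1: $N(x)\asymp|x|^2$.* Under (C) this follows from evenness and homogeneity. Under (B), passing to the limit gives $N(\omega)\le CN(\omega')$ for almost all unit vectors $\omega,\omega'$, which suffices.

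Under (A), the set $\{\limsup_jh_{\sigma_j}<1\}$ is convex. Up to a null set it equals $\{N<1\}$, which is symmetric and has positive measure. Its interior is therefore a symmetric open convex set, whose gauge $p$ is a seminorm. By homogeneity, $N=p^2$ almost everywhere. Suppose $p(v)=0$ with $v\neq0$. Then the left side of (3) is unchanged when $a$ moves in the direction $v$, so $h$ is almost everywhere constant on almost every line in that direction. This contradicts $\int f=1$. Thus $p$ is a norm.

*Step 2: $h(a)\asymp1+|a|^2$.* Choose $M$ and $\varepsilon$ so that, for every $a$, the event
$$|X|\le M,\qquad M^{-1}\le h(X)\le M,\qquad|X-a|\ge\varepsilon$$
has probability at least $3/4$. On this event the left side of (3) is $\asymp1+|a|^2$, and hence so is its median. The median of the right side is a fixed multiple of $h(a)$.

*Step 3: continuation in the exponent.* For $\varphi\in C_c^\infty(\mathbb R^n)$ and $\operatorname{Re}t>-n/2$, put
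$$M_t\varphi(x)=\int N(z)^t\varphi(x+z)\,dz,\qquad J_\varphi(t)=\int h^{-n-t}M_t\varphi.$$
Take moments of order $t$ in (3), which are finite by Step 2, and integrate against $\varphi(a)$. This gives $J_\varphi(t)=\big(\int h^{-n-t}\big)\int h^t\varphi$. Hence, for any two test functions,
$$J_\varphi(t)\int h^t\psi=J_\psi(t)\int h^t\varphi.\tag{5}$$
Let $\varphi_z(x)=\tfrac12[\varphi(x+z)+\varphi(x-z)]-\varphi(x)$. Since $N$ is even and homogeneous,
$$M_t\varphi(x)=\int_{|z|\le1}N(z)^t\varphi_z(x)\,dz+\frac{\varphi(x)}{2t+n}\int_{|\omega|=1}N(\omega)^t\,d\omega+\int_{|z|>1}N(z)^t\varphi(x+z)\,dz.$$
This expression is holomorphic on the connected set $\Omega=\{\operatorname{Re}t>-n/2-1,\ t\ne-n/2\}$. It is $O((1+|x|)^{2\operatorname{Re}t})$, locally uniformly in $t$. By Step 2, the integrand of $J_\varphi$ is then $O((1+|x|)^{-2n})$. So $J_\varphi$ is holomorphic on $\Omega$, and (5) holds throughout $\Omega$.

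*Step 4: a differential equation.* Take $t$ real with $\varepsilon=2t+n+2\in(0,1)$. The formula above becomes $M_t\varphi=\int N(z)^t\varphi_z\,dz$, so $\int M_t\varphi=0$ by Fubini's theorem. As $\varepsilon\to0$, Taylor's formula gives, uniformly in $x$,
$$\varepsilon M_t\varphi\longrightarrow\mathcal A\varphi:=\tfrac12\int_{|\omega|=1}N(\omega)^{-n/2-1}(\omega\cdot\nabla)^2\varphi\,d\omega.$$
The operator $\mathcal A$ has constant coefficients and is elliptic.

Put $\beta=-n-t$, which is nonzero, and $U_\beta=(h^\beta-1)/\beta$. Then $U_\beta\to U$ locally uniformly, where $U=U_{1-n/2}$ if $n\ne2$ and $U=\ln h$ if $n=2$. For large $|x|$ we have $|M_t\varphi|\le C|x|^{2t}$ and $|U_\beta|\le(1+h^\beta)|\ln h|$. Therefore
$$|U_\beta\,\varepsilon M_t\varphi|\le C\varepsilon\,(|x|^{-n-1}+|x|^{-2n})\ln|x|$$
there. It follows that
$$\frac\varepsilon\beta J_\varphi(t)=\int U_\beta\,\varepsilon M_t\varphi\longrightarrow\int U\mathcal A\varphi.$$
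Fix a nonzero $\psi\ge0$, multiply (5) by $\varepsilon/\beta$, and pass to the limit. For some constant $b$ we obtain
$$\mathcal AU=b\,h^{-n/2-1}$$
in the sense of distributions.

*Step 5: solving the equation.* After a linear change of variables, $\mathcal A=\nabla^2$. By Step 2 and elliptic regularity, $h$ has a smooth version. The function $U$ increases with $h$, so it is nonconstant and attains its minimum. The strong maximum principle gives $b>0$.

* If $n=1$, then $y=\sqrt h$ satisfies $y''=(b/2)y^{-3}$, and differentiation gives $h'''=0$.
* If $n=2$, apply (CL) to $u=\ln(2b/h^2)$.
* If $n\ge3$, apply (CGS) to a suitable multiple of $h^{1-n/2}$.

In each case $h$ is a positive quadratic polynomial with positive definite leading part. $\square$

We now assume only that the two KLDs agree. The last step of the next proof follows the conformal mapping approach to the half-Laplacian Liouville equation in [10].

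**Theorem 6.** Let $f$ be a positive continuous density on $\mathbb R$ with finite entropy, monotone in each tail. If $I(f_1|f_2)=I(f_2|f_1)$ for all pairs in its family, then $f$ is a Cauchy density. In particular, all ROC curves of the family are symmetric.

**Proof.** Put $V=-\ln f$ and $V_\sigma(x)=V(x/\sigma)+2\ln\sigma$. The function $V$ is bounded below, and $V(sx)\le V(x)+C$ for $0\le s\le1$. Since
$$I(f_{b,\tau}|f_{0,\sigma})=\mathbb EV_\sigma(b+\tau X)-\ln(\sigma\tau)-\mathbb EV(X),$$
the hypothesis says that
$$\mathbb EV_\sigma(b+\tau X)=\mathbb EV_\tau(-b+\sigma X).\tag{6}$$

*Step 1: growth.* With $b=0$, $\tau=1$ and $\sigma\le1$, (6) gives $\mathbb EV(X/\sigma)\le2\ln(1/\sigma)+C$. Both $P(X>1)$ and $P(X<-1)$ are positive, so $|V|\le Cw$, where $w(x)=1+\ln(1+|x|)$. Monotonicity of the tails gives $|x|f(x)\le C$. Hence $V(x)\ge\ln|x|-C$, and $\mathbb Ew(X)<\infty$.

*Step 2: a limiting functional.* The space $L^1(w\,dx)$ is a Banach algebra under convolution, and $f_{0,\tau}$ is an approximate identity in it as $\tau\to0$. Let $B_K$ be the closed subspace of functions whose Fourier transforms are supported in $[-K,K]$. For $\varphi\in B_K$, (6) and dominated convergence give
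$$\lim_{\sigma\to0}\int V_\sigma\cdot(\varphi*f_{0,\tau})=\int\varphi(b)V_\tau(-b)\,db.\tag{7}$$
Take a Schwartz function $\eta$ whose Fourier transform is compactly supported and equals 1 on $[-K,K]$. Then $\varphi-\varphi*f_{0,\tau}=\varphi*(\eta-\eta*f_{0,\tau})$. So for small $\tau$, convolution with $f_{0,\tau}$ is within $1/2$ of the identity on $B_K$ and is invertible there. By (7), the limit $\Lambda(\varphi)=\lim_{\sigma\to0}\int V_\sigma\varphi$ exists and is a bounded functional on each $B_K$.

*Step 3: identifying the limit.* Letting $\tau\to0$ in (7) shows that $\Lambda$ is invariant under reflection. Also $V_\sigma(sx)=V_{\sigma/s}(x)+2\ln s$. Therefore
$$T(\hat\varphi)=\Lambda(\varphi)-2\int\varphi(x)\ln|x|\,dx,\qquad\hat\varphi\in C_c^\infty,$$
defines an even distribution with $T(\psi(s\,\cdot))=T(\psi)$ for all $s>0$. Differentiating in $s$ gives $T(\xi\psi'(\xi))=0$ for every test function $\psi$. Each even test function that vanishes at 0 has the form $\xi\psi'(\xi)$. So $T$ is a multiple of the point mass at 0, which means that
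$$\Lambda(\varphi)=\int\varphi(x)(2\ln|x|+c)\,dx.$$
This formula extends to all of $B_K$. To see this, approximate $\varphi$ by Schwartz functions, convolve with $\eta$, and use $\|\varphi\|_\infty\le C_K\|\varphi\|_1$ for band-limited functions. Now (7) with $\tau=1$ yields
$$V(a)=2\,\mathbb E\ln|a-X|+c.\tag{8}$$

*Step 4: solving (8).* For $\operatorname{Im}z>0$ put $G(z)=\exp\{-2\,\mathbb E\log(z-X)\}$, with the argument taken in $(0,\pi)$. This function is holomorphic and extends continuously to $\mathbb R$. Splitting the expectation at $|X-z|=|z|/2$ and using $|x|f(x)\le C$ gives $\mathbb E\ln|z-X|\ge\ln|z|-C$. Thus $|G(z)|\le C|z|^{-2}$.

For real $a$ let $B(a)=\exp\{-2\pi iP(X>a)\}$. By (8), $G=e^cfB$ on $\mathbb R$, so $B'=2\pi ie^{-c}G$. Hence $B$ extends holomorphically to the upper half-plane, continuously up to the boundary, with limit 1 at infinity. On the boundary $|B|=1$, and the argument of $B$ increases by $2\pi$. So $B$ is a Blaschke product of degree one, $B(z)=(z-z_0)/(z-\bar z_0)$. Consequently
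$$f(a)=\frac{|B'(a)|}{2\pi}=\frac{\operatorname{Im}z_0}{\pi|a-z_0|^2}.$$
The last assertion of the theorem is Theorem 3(iii). $\square$

In higher dimensions, the absolute value in (8) may be replaced by any norm. We solve the resulting equation by minimizing a version of the logarithmic Hardy-Littlewood-Sobolev functional [1, 5]. The compactness estimate is of the kind introduced by Brezis and Merle [3].

**Theorem 7.** Let $n\ge2$ and let $\|\cdot\|$ be any norm on $\mathbb R^n$. There is a positive continuous density $f$ such that $\|x\|^{2n}f(x)$ has a finite positive limit at infinity, and
$$I(f_1|f_2)=I(f_2|f_1)<\infty$$
for all pairs in its family. If the norm does not come from an inner product, then some pair has a ROC curve that is neither symmetric, nor TPP-asymmetric, nor TNP-asymmetric.

**Proof.** Rescale the norm so that $\|x\|\le|x|$. Let $\mu$ have density proportional to $(1+|x|^2)^{-n}$, and put
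$$\rho(x,y)=\frac{\|x-y\|^2}{(1+|x|^2)(1+|y|^2)},\qquad K=-n\ln\rho\ge0.$$
Under stereographic projection, $\mu$ is uniform on the sphere and $\rho$ is comparable to the squared chordal distance. Hence $C_0=\sup_x\int e^{K(x,y)/3}\,d\mu(y)<\infty$.

For probability measures $P$ with $I(P|\mu)<\infty$ we use the entropy inequality
$$\int u\,dP\le I(P|\mu)+\ln\int e^u\,d\mu.$$
It shows that $KP(x)=\int K(x,y)\,dP(y)$ is bounded. Define
$$\mathcal J(P)=I(P|\mu)-\tfrac12\iint K\,dP\,dP.$$
Apply a map $x\mapsto a+\sigma x$, and put $\kappa(x)=\sigma(1+|x|^2)/(1+|a+\sigma x|^2)$. The map multiplies $\rho(x,y)$ by $\kappa(x)\kappa(y)$ and lowers $I(P|\mu)$ by $n\int\ln\kappa\,dP$. So it leaves $\mathcal J$ unchanged.

*Step 1: an estimate.* Suppose $P\{y:K(x,y)>M\}\le m$ for all $x$. Put $u(x)=\int_{K(x,y)>M}K(x,y)\,dP(y)$. Jensen's inequality gives
$$e^{u(x)/(3m)}\le1+m^{-1}\int e^{K(x,y)/3}\,dP(y).$$
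Integrating against $\mu$ and applying the entropy inequality, we get
$$\iint_{K>M}K\,dP\,dP\le3m\,\big[I(P|\mu)+\ln(1+C_0/m)\big].\tag{9}$$

*Step 2: a minimizer exists.* Take a minimizing sequence $P_j$. By invariance, we may assume that the Euclidean unit ball about 0 has mass $1/2$ and that no unit ball has more. For a fixed large $M$, every set $\{y:K(x,y)>M\}$ has small chordal diameter. It therefore lies in some unit ball or misses the unit ball about 0. So (9) applies with $m=1/2$ and gives $\mathcal J(P_j)\ge\tfrac14I(P_j|\mu)-C$.

Thus $I(P_j|\mu)$ is bounded, and the densities $dP_j/d\mu$ are uniformly integrable. Pass to a subsequence converging weakly to $P$. Relative entropy is lower semicontinuous, and $\iint\min(K,M)\,dP_j\,dP_j$ converges for each $M$. By uniform integrability, (9) holds for all $j$ with a number $m$ that tends to 0 as $M\to\infty$. Hence $\iint K\,dP_j\,dP_j\to\iint K\,dP\,dP$, and $P$ minimizes $\mathcal J$.

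*Step 3: the equation.* Let $\tilde P$ be the probability measure proportional to $e^{KP}\mu$. Convexity of relative entropy gives
$$0\le\mathcal J\big((1-\varepsilon)P+\varepsilon\tilde P\big)-\mathcal J(P)\le-\varepsilon I(P|\tilde P)+O(\varepsilon^2).$$
So $P=\tilde P$. Since $KP$ is bounded, the density $f$ of $P$ satisfies $f\asymp(1+|x|^2)^{-n}$. The equation $P=\tilde P$ reads
$$-\ln f(a)=2n\,\mathbb E\ln\|a-X\|+c.\tag{10}$$
In particular $f$ is continuous.

As $|a|\to\infty$, we have $\mathbb E\ln(\|a-X\|/\|a\|)\to0$. Indeed, the event $|X-a|<|a|/2$ contributes $O(|a|^{-n})$, and dominated convergence handles its complement. This proves the claim about the tails.

*Step 4: the divergences.* Let $f_j=f_{a_j,\sigma_j}$. Take independent $Y_1\sim f_1$, $Y_2\sim f_2$ and $X,X'\sim f$. By (10),
$$I(f_1|f_2)=2n\,\mathbb E\ln\|Y_1-Y_2\|-n\ln(\sigma_1\sigma_2)-2n\,\mathbb E\ln\|X-X'\|.$$
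This is finite and symmetric in the two indices.

The density $f$ satisfies condition (B). If all its curves were symmetric, Theorem 5 and the tail limit would make $\|x\|^2$ a quadratic form. So for a non-Euclidean norm some curve is not symmetric. Its two KLDs are finite and equal, and Lemma 1(c) rules out both types of asymmetry. $\square$

**4. Worked examples.** *Light tails.* Up to scale and a constant factor, $H=\exp(r^2/2n)$ for the normal law, and $H=\exp(r^p/n)$ for the exponential power law with $p\ge2$. On the line, $H=1+\cosh r$ for the logistic law and $H=\cosh r$ for the hyperbolic secant law. In each case $H''$ is positive and strictly increasing, so Theorem 3(i) applies.

*Student's $t$.* Here $H=(1+r^2)^\gamma$ with $\gamma=(\nu+n)/(2n)>1/2$. Then $H''>0$ and
$$H'''(r)=4\gamma(\gamma-1)\,r\,(1+r^2)^{\gamma-3}\,[3+(2\gamma-1)r^2].$$
A wider signal therefore gives strict TPP-asymmetry if $\nu>n$, symmetry if $\nu=n$, and strict TNP-asymmetry if $\nu<n$. For instance, with five degrees of freedom, a wider signal skews the curve towards the TPP axis in dimension 4 and towards the TNP axis in dimension 6.

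*Log-concavity is not enough.* Let $f(x)=e^{-|x|}/2$, $f_2=f$ and $f_1=f_{a,\sigma}$, with $\sigma=1.2$ and $a=\ln\sigma$. Then $\{L<1\}=(-11a,a)$, and
$$\Delta'(1)=P_{f_1}(L<1)-P_{f_2}(L>1)=\tfrac12(1-\sigma^{-10})-\tfrac12(\sigma^{-1}+\sigma^{-11})\approx-0.065.$$
So $\Delta<0$ just to the right of 1. On the other hand, $L$ is unbounded while $1/L$ is bounded, so $\Delta>0$ for large $\lambda$. By Lemma 1(b), this curve has neither type of asymmetry.

*Theorem 5 needs a hypothesis when $n\ge2$.* Let $f$ be a product of $n$ univariate Cauchy densities. The condition on laws in Lemma 1(a) is preserved under products. So every curve in the family of $f$ is symmetric, although $f$ is not elliptical.

**5. Final comments.** In the models of Theorem 3, the two-number summary proposed in [2] is a complete diagnostic of the type of the curve. The sign of $I(f_1|f_2)-I(f_2|f_1)$ gives the shape and, outside case (iii), tells which population is more dispersed. The second inference requires knowing on which side of the $t$ law with $\nu=n$ the model lies. Among densities with convex upper level sets, that law is the only one for which no difference in location or scale ever produces asymmetry.

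Some questions remain open. The criterion in Theorem 3 is sufficient, and we do not claim that it is necessary. It concerns proportional scatter matrices only. We do not know whether the regularity assumptions of Theorem 6 can be dropped. Finally, for $n\ge2$ and without (A) or (B), Lemma 4 still applies, but we have not classified the solutions of (3).
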